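# Forecast Horizons for Finite-State Reactive Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prospective agent chooses each action in the light of a forecast, as in the hybrid KELPS/ASP architecture of Broda, Sadri and Butler. This paper determines when finite forecasts are as good as knowing the whole future. The setting is a finite-state system with exact forecasts and additive integer penalties arranged in priority levels. It covers KELPS frameworks with finite domains, difference constraints on time and time-local weak constraints. We prove that if some agent is optimal in every scenario while consulting only finite forecasts, however fast they grow, then so is a memoryless agent with one fixed window. That window is at most doubly exponential in the size of the explicitly given system. Deciding whether such an agent exists is 2EXPTIME-complete, and doubly exponential windows can be necessary. Both lower bounds use an unbounded number of priority levels. For one level, the upper bounds also hold with bounded regret in place of optimality.

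## 1 Introduction

An agent that acts over a long period rarely plans for all of it. It plans for the next few cycles, executes the first action and plans again. In logic programming this is called prospection (Pereira and Lopes 2009). In operations research it is called rolling-horizon planning, and a forecast long enough to settle the present decision, whatever follows, is a *forecast horizon* (Chand et al. 2002).

Broda et al. (2021) bring prospection to the reactive rule language KELPS. Their hybrid architecture repeatedly hands the next $k$ cycles to an answer set solver, which ranks the possible courses of action by weak constraints. The user chooses $k$ and may vary it from cycle to cycle. Three questions arise. Is there a $k$ for which the agent always does as well as one that knew the whole future? How large must it be? Does it help to let $k$ grow?

Finiteness of the state space does not by itself give the answers. The difference in cost between two competing plans is an unbounded integer, and comparing the optimal costs of two finite-state systems over all scenarios is undecidable (Krob 1994).

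For an explicitly given system with $n$ states, $d$ priority levels and integer costs of absolute value at most $W$, the paper contributes the following.

* It shows that growing forecasts are never needed. If some agent using finite forecasts is always optimal, then so is a memoryless agent with a fixed window of $(2W)^{n^{O(dn)}}$ cycles.
* It decides in doubly exponential time whether such an agent exists. For $d=1$ it gives the same window and time bounds for agents whose total regret is bounded.
* It shows that, when $d$ is unbounded, the problem is 2EXPTIME-hard and the least adequate window can be doubly exponential.

Earlier work decides the corresponding questions for one level and no lookahead (Aminof et al. 2010; Filiot et al. 2017), or with lookahead and no costs (Holtmann et al. 2012; Klein and Zimmermann 2016). The new ingredient is Theorem 4.3. It shows that the mere existence of a good prospective agent forces optimal costs to be additive up to an explicit error, which depends neither on the agent's forecasts nor on its regret.

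Section 2 gives the background and Section 3 maps Reactive ASP to finite-state systems. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2 Background

### 2.1 KELPS and Reactive ASP

A KELPS framework (Kowalski and Sadri 2016) consists of reactive rules, a causal theory and auxiliary facts. In cycle $i$ the external events $ext_i$ and the actions $acts_i$ turn the state $S_{i-1}$ into $S_i$. A *reactive model* satisfies the rules and the preconditions, and each of its actions is supported by a rule instance whose earlier conditions hold. A *$T$-distant* model confines all timestamps in the rules, and all events, to times up to $T$.

Broda et al. (2021) show that these models correspond to the answer sets of a Reactive ASP program. Weak constraints give each answer set one integer penalty per priority level, and the penalties are compared lexicographically. As in that paper, every satisfied ground instance of a weak constraint is charged separately. Their hybrid architecture, HKA, computes optimal answer sets for the next $k$ cycles and executes the first actions of one of them.

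### 2.2 Automata and Games

We use the following standard results.

* A first-order sentence about the positions of a finite word, with order and letter predicates, can be converted effectively into a deterministic finite automaton (Büchi 1960).
* A Büchi automaton with $O(n)$ states has an equivalent deterministic parity automaton with $n^{O(n)}$ states (Piterman 2007).
* The winner of a finite parity game has a positional winning strategy (Emerson and Jutla 1991).
* Acceptance is 2EXPTIME-hard for alternating three-counter machines that start from zero and whose counters stay below $2^{2^p}$, with $p$ given in unary. This follows from Chandra et al. (1981) and the simulation of tapes by counters (Fischer et al. 1968).

## 3 Mapping Reactive ASP to Planning Systems

### 3.1 Basics of the Mapping

**Definition 3.1.** A *planning system* has a finite alphabet $\Sigma$, a set $Q$ of $n\ge2$ states, an initial state, a set of final states and a set of transitions in $Q\times\Sigma\times Q$. Each transition has a cost in $\{-W,\dots,W\}^d$, where $W\ge1$.

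A *scenario* is a finite word over $\Sigma$. A *plan* for it is a run on that word from the initial state to a final state, and the scenario is *feasible* if it has a plan. Costs are added along a plan and compared lexicographically, first coordinate first.

We assume throughout that some scenario is feasible.

**Definition 3.2.** A KELPS framework with an initial state and weak constraints is *regular* if:

1. its non-temporal sorts are finite;
2. its temporal constraints are Boolean combinations of $T_1\le T_2+c$ and $T_1\le c$, for integers $c$;
3. its weak constraints are *time-local*. This means that their bodies consist of event, fluent and auxiliary literals whose timestamps lie within a fixed distance $b$ of one another, and that their temporal constraints and penalties depend only on differences of timestamps.

The reactive rules need not have deadlines.

**Proposition 3.3.** From a regular framework one can compute a planning system whose plans for $ext_1\cdots ext_T$ correspond one to one to the $T$-distant reactive models with these external events. Cost and penalty differ by a constant vector.

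*Proof.* Write an interpretation as the word whose $i$th letter is $(ext_i,acts_i,S_i)$, with $S_0$ at position 0. Expand the quantifiers over finite sorts. The state updates, preconditions, rules and supportedness then become first-order sentences about positions $0,\dots,T$, so a deterministic automaton recognises the models.

Let this automaton also remember the last $b+1$ letters. Charge each transition for the weak constraint instances whose latest timestamp is the current one, and label it with its $ext$ component only. Instances confined to time 0 give the constant. ∎

All bounds below refer to the planning system, which may be much larger than the framework.

### 3.2 Prospective Agents

**Definition 3.4.** An *agent* assigns a plan to every feasible scenario.

* It is *optimal* if each of these plans has least cost. For $d=1$, its *regret* is the supremum of the amounts by which its plans exceed the least cost.
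* It is *prospective* if for each $t$ there is $k(t)\ge t$ such that feasible scenarios with a common prefix of length $k(t)$ receive plans with the same first $t$ transitions.
* It has *window* $k\ge 1$ if one can take $k(t)=t+k-1$.
* An agent with window $k$ is *memoryless* if each transition depends only on the current state and the *view*. The view consists of the next $k$ letters, or all remaining letters if there are fewer.

Consider an agent that decides adaptively how much forecast to request, but on every stream of events requests only finitely much before each action. By König's lemma it is prospective.

For example, let a van stand at one of two depots. Moving it costs 1, serving a request from the wrong depot costs 2, and in some cycles the road is blocked. Suppose no blockage lasts more than $s$ cycles. Then window $s+1$ suffices: whenever the road is open, go to the depot with more requests before it is next open, and stay put on a tie. If blockages may have any length, no prospective agent is optimal, since the only request may come at the end of a blockage that outlasts the forecast.

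## 4 Formal Results

In the next two theorems $c$ is an absolute constant.

**Theorem 4.1 (Optimality).** Let $k=(2W)^{n^{cdn}}$. A planning system has an optimal prospective agent if, and only if, it has an optimal memoryless agent with window $k$. This can be decided in time polynomial in $k$ and $|\Sigma|$.

**Theorem 4.2 (Bounded regret).** Let $d=1$ and $k=(2W)^{n^{cn}}$. A planning system has a prospective agent of finite regret if, and only if, it has an agent with window $k$ and regret at most $k$. This can be decided in time polynomial in $k$ and $|\Sigma|$.

By Proposition 3.3, both questions are decidable for regular KELPS frameworks, the second for those with one priority level.

### 4.1 Networks and Policies

The proof repeatedly attaches to a system information that is determined by the scenario alone. We keep this information apart from the states among which the agent chooses.

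A *network* is a finite directed multigraph with the following data. Each vertex $v$ has a nonempty set $Q_v$ of states. Each edge $e$ from $v$ to $v'$ has a cost matrix $M_e:Q_v\times Q_{v'}\to\mathbb Z\cup\{\infty\}$, whose finite entries are its *transitions*. A *run* on a path is a sequence of consecutive transitions along it, and we require every finite path to have a run.

We write $N$ for the number of vertices, $n$ for a bound on the *width* $\max_v|Q_v|$, and $W\ge1$ for a bound on the absolute values of finite costs. For a finite path $u$ and sets of states $X,F$ at its two ends:

* $Xu$ is the set of states that runs on $u$ reach from $X$;
* $m(X,u,F)$ is the least cost of a run on $u$ from $X$ to $F$, and an omitted $X$ or $F$ stands for all states;
* the *support* of $u$ is the set of pairs of states joined by a run on $u$.

The prefix of length $t$ of a path $\alpha$ is $\alpha[t]$. Clearly $m(uu')\ge m(u)+m(u')$. The *defect* of a network is
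$$\sup_{u,u'}\ \bigl(m(uu')-m(u)-m(u')\bigr).$$

A network is *rooted* if every vertex is reachable from a distinguished root and has an outgoing edge. It is *full* if every column of every matrix has a finite entry. In a full network runs extend backwards, so $m(wu)\le |w|W+m(u)$.

A *component* is a strongly connected component with at least one edge. A network lies *over* $\Gamma$ if it has a graph homomorphism to $\Gamma$ and copies its states and matrices from $\Gamma$. A path of $\Gamma$ *lifts* to it if it is the image of a path.

A *policy* $\sigma$ on a rooted network assigns a run to each infinite path from the root. It must be continuous: for each $t$ there is $k$ such that $\alpha[k]$ determines $\sigma(\alpha)$ up to time $t$. The *shift* of $\sigma$ by a path $w$ assigns to $\alpha$ the part of $\sigma(w\alpha)$ after $w$.

A policy has *regret at most $r$* if the following holds for every path $w\alpha$ from the root. Suppose $\sigma(w\alpha)$ has cost $C$ on $w$ and is then in state $q$. Then every finite path $u$ that shares a sufficiently long prefix with $\alpha$ satisfies
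$$C+m(q,u)\le m(wu)+r.\tag{1}$$

**Theorem 4.3.** A full rooted network with a policy of finite regret has defect at most $(2NW)^{n^{O(n)}}$.

### 4.2 Bounding the Defect

The proof of Theorem 4.3 has five steps.

* **Step 1** gives tools for networks whose defect is already bounded.
* **Step 2** introduces *viable* sets of states, to which the policy can be confined, and shows that they can be reached cheaply when the components have bounded defect.
* **Step 3** assumes a bound for paths that keep two groups of states apart, and shows that the cheap states always form a viable set.
* **Step 4** deduces that optimal runs stay among the cheap states, and so bounds the defect.
* **Step 5** supplies the assumption of Step 3 by induction on the width, and removes the dependence on the regret.

#### Step 1

For a network $\Gamma$ and an integer $g\ge0$ we define a network $\Gamma^g$ with non-negative costs. Its vertices are the pairs $(v,\varphi)$ with $\varphi:Q_v\to\{0,\dots,g\}$. An edge $e$ from $v$ to $v'$ leads from $(v,\varphi)$ to $(v',\varphi')$, where
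$$\psi(q')=\min_q\bigl(\varphi(q)+M_e(q,q')\bigr),\qquad \delta=\min\psi,\qquad \varphi'=\min(g,\psi-\delta).$$
The transition $(q,q')$ receives the *reduced cost* $\varphi(q)+M_e(q,q')-\delta-\varphi'(q')$, which lies between $0$ and $g+2W$.

Follow a path $u$ from $(v,0)$ to $(v',\varphi)$, and let $\delta(u)$ be the sum of the numbers $\delta$. A run $\rho$ on $u$ that ends in $q$ satisfies
$$\mathrm{cost}(\rho)=\mathrm{reduced}(\rho)+\delta(u)+\varphi(q).\tag{2}$$

**Lemma 4.4.** If $\Gamma$ has defect at most $g$, then $\delta(u)=m(u)$ for all $u$.

*Proof.* By (2), $m(u)\ge\delta(u)$. For the converse use induction on $|u|$. Take a last state that minimises $\psi$, and trace transitions of reduced cost 0 backwards from it.

If this reaches the start of $u$, we have a run of cost $\delta(u)$. Otherwise it stops after a proper prefix $u'$ of $u=u'u''$, at a state where $\varphi=g$. The traced run on $u''$ costs $\delta(u)-\delta(u')-g$. Hence $\delta(u)\ge m(u')+g+m(u'')\ge m(u)$. ∎

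**Lemma 4.5.** Let $\Gamma$ have defect at most $g$. Let $\rho$ be a run on $u$ of cost at most $m(u)+E$, where $|u|\ge(E+1)nN(g+1)^n$. Then $u=xyx'$, where $y$ is a nonempty loop on which $\rho$ returns to the same state. Moreover, for every $j$, the run on $u_j=xy^jx'$ obtained by repeating that part of $\rho$ costs at most $m(u_j)+E$.

*Proof.* By (2) and Lemma 4.4, the reduced cost of $\rho$ is at most $E$. So some $nN(g+1)^n$ consecutive transitions have reduced cost 0. Along them a pair consisting of a vertex of $\Gamma^g$ and a state repeats. Repeating the loop in between changes neither the reduced cost nor the last term of (2). ∎

The next lemma adapts the game argument of Bojańczyk (2015). What matters is that the bound is linear in $N$.

**Lemma 4.6.** Consider a network with non-negative costs, and sets $X\subseteq Q_{v_0}$ and $F\subseteq Q_{v_1}$. If $m(X,u,F)$ has a finite upper bound over the paths $u$ from $v_0$ to $v_1$, then it is at most $NWn^{O(n)}$ on them.

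*Proof.* In the following game the first player extends a path from $v_0$ edge by edge. The second answers each edge with a set of its transitions. She wins if:

(a) whenever the path is at $v_1$, the chosen transitions contain a run from $X$ to $F$; and

(b) every infinite run from $X$ through chosen transitions has finitely many transitions of positive cost.

If $b$ is the assumed bound, she wins by choosing, for the edge $e$ after $u$, the transitions with $m(X,u,q)+M_e(q,q')=m(X,ue,q')\le b$.

A Büchi automaton with $2n$ states recognises the failure of (b). Determinise it, and also record the current vertex and the states reachable from $X$ through chosen transitions. This gives a parity game with $P=Nn^{O(n)}$ positions for the first player, and the second player wins it positionally.

Under her positional strategy, no run from $X$ through chosen transitions has more than $nP$ transitions of positive cost. Otherwise two of them would start at the same position and state, and the first player could repeat the edges between them for ever. By (a), $m(X,u,F)\le nPW$. ∎

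#### Step 2

Fix a full rooted network $\Gamma$ and a policy $\sigma$ of regret at most $r$. A set $X\subseteq Q_v$ is *viable* if there is a path $w$ from the root to $v$ such that, for every $\alpha$, the run $\sigma(w\alpha)$ is in $X$ after $w$. The definition and continuity give two properties.

* **(V1)** Viable sets are nonempty and each $Q_v$ is viable. If $X$ is viable, so are its supersets and its images $Xu$.
* **(V2)** If $\sigma(w\alpha)$ is in state $q$ after $w$, then $\{q\}\alpha[k]$ is viable for all large $k$.

Write $X[u,K]=\{q: m(X,u,q)\le m(u)+K\}$.

**Lemma 4.7.** Let $\Gamma'$ lie over $\Gamma$ and have $N'$ vertices, and let its components have defect at most $g$. There is $K\le(nN'W(g+2))^{O(n)}$, independent of $r$, such that $X[u,K]$ is viable for every path $u$ of $\Gamma'$ and every viable $X$ at its source. Consequently $\Gamma'$ has defect at most $2K$.

*Proof.* First fix a component, a vertex $v$ in it, and a viable set $X$ at $v$ with witness $w$. We show that some finite $K_0$ works for all paths $u$ from $v$ within the component.

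By Ramsey's theorem there is $L_0$ such that every path of length $L_0$ contains a nonempty loop whose support is an idempotent relation. Paths shorter than $L_0$ are dealt with by (V1). Otherwise write $u=u_0yu_1$, where $y$ is such a loop and $|yu_1|\le L_0$.

On $u_0$, the run $\sigma(wu_0y^\omega)$ leads from $X$ to some state $q$ at some cost $C$. For large $j$, inequality (1) and fullness give
$$-|w|W+C+m(y^j)\le m(wu_0y^j)+r\le |w|W+m(u_0)+m(y^j)+g+r.$$
Thus $C-m(u_0)$ is bounded independently of $u$. By (V2), the set $\{q\}y=\{q\}y^j$ is viable, and hence so is $\{q\}yu_1$. Its states are reached from $X$ at cost at most $C+L_0W$, and $m(u_0)\le m(u)+L_0W$. This gives $K_0$.

Next we make the bound explicit. Suppose $X[u,K_1]$ is not viable, and let $F$ be its complement. For every path $u'$ in the component with the same ends as $u$, the viable set $X[u',K_0]$ meets $F$. So $m(X,u',F)\le m(u')+K_0$.

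By (2) and Lemma 4.4, the least reduced cost from $X$ to $F$ is therefore bounded on these paths. Lemma 4.6, applied to the reduced costs, yields
$$m(X,u,F)\le m(u)+g+N'(g+1)^n(g+2W)n^{O(n)}.$$
If $K_1$ is the amount added to $m(u)$ on the right, this contradicts the definition of $F$. So this $K_1$ works in every component.

A general path consists of at most $N'$ pieces, each empty or within a component, joined by single edges. Treating them in turn shows that $K=N'(K_1+2W)$ works. Finally, applying the result to $u$ and then to $u'$ gives a run on $uu'$ of cost at most $m(u)+m(u')+2K$. ∎

#### Step 3

The *cut network* of $\Gamma$ lies over $\Gamma$. Its vertices are the pairs $(v,U)$ with $\emptyset\ne U\subsetneq Q_v$. An edge $e$ from $v$ to $v'$ leads from $(v,U)$ to $(v',U')$ whenever $Ue\subseteq U'$.

In Steps 3 and 4 we keep $\Gamma$, $\sigma$ and $r$ as above, and assume that **the components of the cut network have defect at most $g$**. Let $K$ be given by Lemma 4.7 for the cut network. Then Lemma 4.5 applies to the paths of the cut network of length
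$$L(E)=(E+1)\,n\,2^nN\,(2K+1)^n.$$

For a path $w$ from the root, put $c_w(q)=m(w,q)$, the least cost of reaching $q$. It is finite by fullness. Let $a(w)$ be least such that $\{q:c_w(q)\le a(w)\}$ is viable, and let $h(w)=a(w)-m(w)$. Set
$$L=L(K),\qquad \Delta=2LW+K+r+1,\qquad H=n\Delta+2LW.$$

**Lemma 4.8.** $h(w)\le H$ for all $w$.

*Proof.* We always have $a(wu)\le a(w)+|u|W$ and $m(wu)\ge m(w)-|u|W$. So $h$ starts at 0 and grows by at most $2W$ per edge. It is therefore enough to refute the supposition that $h(wu)>h(w)\ge n\Delta$ with $|u|=L$.

Two consecutive values of $c_w$ between $m(w)$ and $a(w)$ differ by at least $\Delta$. Let $U$ be the set of states below this gap. Let $\rho$ be a cheapest run on $wu$, and let $p$ be its state after $w$.

If $p\notin U$, then $m(wu)\ge m(w)+\Delta-LW$. If $Uu$ is viable, then $a(wu)\le a(w)-\Delta+LW$. Either would give $h(wu)\le h(w)$. Hence $p\in U$, and all the sets $Uu[i]$ are nonempty and not viable. These sets lift $u$ to the cut network.

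Lemma 4.7 now gives $a(wu)\le a(w)+m(u)+K$. Also, $m(wu)$ is at least $m(w)$ plus the cost of $\rho$ on $u$. Since $h(wu)>h(w)$, that cost is at most $m(u)+K$. Apply Lemma 4.5 in the cut network to obtain $u_j=xy^jx'$ with $Uxy=Ux$.

Let $q$ be the state of $\sigma(wxy^\omega)$ after $w$. None of the sets $Uxy^j$ is viable, so $q\notin U$ by (V2). Thus $c_w(q)\ge c_w(p)+\Delta$. But for large $j$, inequality (1) gives
$$c_w(q)+m(u_j)\le m(wu_j)+r\le c_w(p)+m(u_j)+K+r.$$
This contradicts the choice of $\Delta$. ∎

With (V1) and Lemma 4.7, this gives
$$m(wu)\le m(w)+H+|u|W\qquad\text{for all }u,\tag{3}$$
$$m(wu)\le m(w)+H+m(u)+K\qquad\text{if }u\text{ lifts to the cut network}.\tag{4}$$

#### Step 4

Put
$$H'=H+K+r,\qquad L'=L(H+K),\qquad D=2H'+2L'W.$$
The set $X(w)=\{q:c_w(q)\le m(w)+H'\}$ is viable by Lemma 4.8. Combining (1) and (4) gives a third property.

* **(V3)** If $\alpha$ lifts to the cut network, then $\sigma(w\alpha)$ is in $X(w)$ after $w$.

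Let $\rho$ be a cheapest run on a finite path $\gamma$ from the root, with state $\rho_t$ at time $t$. Each prefix of $\rho$ is a cheapest run to its last state. Define the *height* of $\rho$ by
$$\eta(t)=c_{\gamma[t]}(\rho_t)-m(\gamma[t]).$$

**Lemma 4.9.** The height of $\rho$ never exceeds $G=(2Nn2^n+1)D$.

*Proof.* The *type* of a time $t$ consists of its vertex, the set $X(\gamma[t])$ and the state $\rho_t$. Call $t$ *critical* if $t+L'\le|\gamma|$, $\eta(t)>D$ and $\eta(t+L')\le\eta(t)$. We claim that if $t$ is critical and $t'$ has the same type, then
$$\eta(t')\ge\eta(t)-D.\tag{5}$$

Write $\gamma=wuz$ with $|w|=t$ and $|u|=L'$, and let $X=X(w)$. Each set $Xu[i]$ is nonempty by (V1). It does not contain $\rho_{t+i}$, since that state would then be reachable at cost
$$m(w)+H'+iW<m(w)+\eta(t)-iW,$$
which is less than $\rho$ pays. So these sets lift $u$ to the cut network.

Since the height does not increase, $\rho$ costs at most $m(wu)-m(w)$ on $u$. By (4) this is at most $m(u)+H+K$. Lemma 4.5 gives paths $u_j=xy^jx'$ with $Xu_j=Xu$, on which the repeated run costs at most $m(u_j)+H+K$.

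Let $V$ be the cost of $\rho$ on $z$. Comparing $\rho$ with the runs that pass through $X$ gives
$$m(Xu,z)\ge V+\eta(t)-H'-2L'W.\tag{6}$$

Now attach these continuations to $w'=\gamma[t']$ instead of $w$. By (V3), the run $\sigma(w'xy^\omega)$ is in $X(w')=X$ after $w'$. For large $j$, inequality (1) gives
$$m(w')+m(u_j)+m(Xu,z)\le m(w'u_jz)+r.$$
Since $\rho_{t'}=\rho_t$, we also have
$$m(w'u_jz)\le m(w')+\eta(t')+m(u_j)+H+K+V.$$
Hence $m(Xu,z)\le V+\eta(t')+H'$. Together with (6), this proves (5). In particular, critical times of the same type have heights within $D$ of each other.

By (3), the height falls by at most $D$ within $L'$ steps, and $\eta(|\gamma|)=0$. Suppose $\eta(t_0)>G$, and let $D\le\theta\le G$. Take the last time in the sequence $t_0,t_0+L',\dots$ whose height exceeds $\theta$. It is critical, and its height lies in $(\theta,\theta+D]$.

The choices $\theta=D,3D,\dots,G$ give $Nn2^n+1$ critical times whose heights differ pairwise by more than $D$. There are at most $Nn2^n$ types, which is a contradiction. ∎

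**Lemma 4.10.** Under the assumption of Step 3, $\Gamma$ has defect at most $(nNW(g+2)(r+1))^{O(n^3)}$.

*Proof.* The *residual* of a path $w$ from the root is its last vertex together with the function $R_w(z)=m(wz)-m(w)$. By Lemma 4.9, this function is determined by the values $c_w(q)-m(w)$, with those above $G$ replaced by $\infty$. So there are at most $N(G+2)^n$ residuals. The residual of $we$ is determined by that of $w$ and the edge $e$.

Take a cheapest run on $z$, and record at each time its state and the residual of the corresponding prefix of $wz$. A walk on $P$ points splits into at most $P$ closed walks joined by single edges. Here $P=nN(G+2)^n$.

Consider a closed part $y$ that follows a prefix $w'$, and let $C$ be the cost of the run on it. Then $m(w'y^j)=m(w')+jR_{w'}(y)$. By fullness, $m(w'y^j)\le|w'|W+jC$ for all $j$. Hence $R_{w'}(y)\le C$.

On a single edge, the increase of $m$ exceeds the cost of the run by at most $H+2W$, by (3). Summing over the parts gives
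$$m(wz)\le m(w)+m(z)+P(H+2W).$$

For a path $uu'$ that starts elsewhere, prefix it with a path of length at most $N$ from the root. By fullness, this adds at most $2NW$ to the bound.

Finally, $K$ is at most the $O(n)$th power of $nNW(g+2)(r+1)$. The numbers $L,H,L'$ and $G$ are at most its $O(n^2)$th power. The stated bound follows. ∎

#### Step 5

For a nonempty loop $y$, let $\lambda(y)$ be the least mean cost of a cycle in the matrix $m(p,y,q)$. Decomposing runs into cycles shows that $m(y^j)=j\lambda(y)+O(1)$. Since $m(y^j)\ge j\,m(y)$, we also have $m(y)\le\lambda(y)$.

Call a policy on a strongly connected network *efficient* if:

* **(E1)** every finite segment of each of its runs is a cheapest run between its end states;
* **(E2)** for every path $wy^\omega$ from the root, its cost on $wy^j$ is $j\lambda(y)+O(1)$ as $j\to\infty$.

Shifts preserve efficiency. So every strongly connected network over a network with an efficient policy inherits one.

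A *subnetwork* has the same graph and a nonempty subset of each $Q_v$.

**Lemma 4.11.** Suppose all runs of an efficient policy on $\Gamma$ lie in a subnetwork. Then the policy is efficient for the subnetwork. If the subnetwork has defect at most $g$, then $\Gamma$ has defect at most $g+4Nn(g+W)$.

*Proof.* Let $m'$ and $\lambda'$ refer to the subnetwork. Clearly $\lambda'\ge\lambda$, and (E2) gives $\lambda'\le\lambda$. Efficiency follows.

Split a cheapest run of $\Gamma$ on $u$ into at most $Nn$ parts that return to the same vertex and state, joined by single edges. On a nonempty closed part $y$ it costs at least $\lambda(y)=\lambda'(y)\ge m'(y)$. On an edge $e$ it costs at least $m'(e)-2W$. Hence
$$m(u)\le m'(u)\le m(u)+2Nn(g+W),$$
which implies the bound. ∎

Fix $W$. Let $f(n,N)$ be the supremum of the defects of strongly connected networks that have an efficient policy, width at most $n$ and at most $N$ vertices.

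**Lemma 4.12.** $f(n,N)\le(2NW)^{n^{O(n)}}$.

*Proof.* We use induction on $n$, starting from $f(1,N)=0$. Let $\Gamma$ be such a network, with efficient policy $\sigma$.

*Components of the cut network.* Such a component inherits an efficient policy. Suppose one of its runs is at some time in the set $U$ of the current vertex $(v,U)$. Shift the policy by a prefix long enough to determine this. All runs then stay in the sets $U$.

Otherwise all runs stay in the complements of the sets $U$. In both cases they lie in a subnetwork of width at most $n-1$. By Lemma 4.11, the component has defect at most
$$g(N)=5n2^nN\bigl(f(n-1,2^nN)+W\bigr).$$

There are now two cases.

*Case 1: no nonempty path has a support of the form $A\times B$.* Every nonempty path $u$ then has runs from $p$ to $q$ and from $p'$ to $q'$, but none from $p$ to $q'$, for some states $p,p',q,q'$. The sets $\{p\}u[i]$ are nonempty and avoid the second run. So $u$ lifts to the cut network.

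In a lift of a path that contains many copies of $u$, one copy lies inside a component. Thus $\Gamma$ has defect at most $g(N)$.

*Case 2: some nonempty path $z$ has support $A\times B$.* A shortest such path has length at most $N2^{n^2}$. Call a state *useful* if some run leads from it into $A$ at the source of $z$. Predecessors of useful states are useful.

Let $\Gamma^\circ$ be the network over $\Gamma$ whose vertices are the pairs $(v,S)$, where $S$ is the set of useful states in $Bx$ for some path $x$ from the target of $z$ to $v$. An edge $e$ replaces $S$ by the useful part of $Se$. The empty path $x$ gives the root. Let $\Gamma^*$ be obtained by keeping only the states $S$ at $(v,S)$.

Shift $\sigma$ by a path $w$ that ends with $z$, and call the result $\sigma^*$. Its runs start in $B$. They visit only useful states, because a prefix that determines a visit can be continued by a path through $z$. So the sets $S$ are nonempty, and the runs of $\sigma^*$ lie in the subnetwork $\Gamma^*$. This subnetwork is full.

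From each state of $\Gamma^*$ there is a path of length at most $\ell=Nn+N2^{n^2}$ to the root, along which that state reaches every state of the root. It suffices to go into $A$ and then follow $z$. In particular, $\Gamma^*$ is strongly connected, and $\sigma^*$ is efficient on it.

We claim that $\sigma^*$ has regret at most $4\ell W$ on $\Gamma^*$. Let $u$ be a path from the root that is long enough to determine the run up to a given time. Take a cheapest run $\rho$ of $\Gamma^*$ on $u$, and let $x$ be the path just described for its last state.

On any continuation of $wux$, consider the segment of the run of $\sigma$ on $zux$. It leads from a state of $A$ to a state of the root of $\Gamma^*$. These two states are also joined by a run that follows $\rho$ on $u$. By (E1), the segment costs at most $\mathrm{cost}(\rho)+2\ell W$. Its part on $u$ therefore costs at most $\mathrm{cost}(\rho)+4\ell W$. This proves (1).

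The network $\Gamma^*$ has at most $2^nN$ vertices, so the components of its cut network have defect at most $g(2^nN)$. Lemma 4.10 bounds the defect of $\Gamma^*$, and Lemma 4.11 then bounds that of $\Gamma^\circ$. Every path of $\Gamma$ lifts to $\Gamma^\circ$, so the same bound holds for $\Gamma$.

In both cases
$$f(n,N)+1\le\Bigl(2^{n^2}NW\bigl(f(n-1,4^nN)+1\bigr)\Bigr)^{O(n^3)}.$$
Unfolding this $n$ times gives the lemma. ∎

*Proof of Theorem 4.3.* Let $\sigma$ have regret at most $r$. The *loss* of a finite run is its cost minus the least cost of a run on the same path with the same end states. By (1), every prefix of a run of $\sigma$ has loss at most $r$. The loss of a concatenation is at least the sum of the losses.

Fix a component and a path into it. Among the infinite continuations inside the component, and the times after entering it, choose those for which the prefix of the run has greatest loss. Shift $\sigma$ by a path that determines this prefix. By maximality, every later segment inside the component has loss 0. This is (E1).

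For (E2), apply (1) after $wy^j$ with the continuation $y^J$, for $J$ large. By fullness, the cost on $wy^j$ is at most
$$|w|W+m(y^{j+J})-m(y^J)+r=j\lambda(y)+O(1).$$
The opposite inequality holds for every run.

So Lemma 4.12 bounds the defect of every component. Lemma 4.7, with $\Gamma'=\Gamma$, completes the proof. ∎

### 4.3 From the Defect to a Window

Once costs are non-negative, we can use the block construction of delay games (Holtmann et al. 2012; Klein and Zimmermann 2016).

Consider a rooted network with non-negative costs and one state at its root. The *profile* of a path consists of its two ends and its matrix $m(p,u,q)$, with positive finite entries replaced by 1. The profile of a concatenation is determined by the profiles of its parts.

Let $\Lambda=N3^{n^2}+1$. A path of length $\Lambda$ has two nonempty prefixes with the same profile. So there are arbitrarily long paths with its profile.

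In the *block game*, the environment names the profiles $\tau_1,\tau_2,\dots$ of consecutive paths of length $\Lambda$, starting at the root. Let $q_0$ be the state of the root. After seeing $\tau_{i+1}$, the agent must choose a state $q_i$ with $\tau_i(q_{i-1},q_i)<\infty$, and she pays that entry.

**Lemma 4.13.**

(i) If all runs of some policy cost at most $r$, then the agent can play for ever and pay at most $r$ in total.

(ii) If she can play for ever and pay a finite total in every play, then there is a policy with window $2\Lambda$ whose runs cost at most $nN^23^{n^2}\Lambda W$.

*Proof.* For (i), she represents each $\tau_i$ by a path $u_i$. She takes $u_{i+1}$ long enough to determine the run of the policy on $u_1\cdots u_i$, and chooses the last state of that run.

For (ii), her objective is a co-Büchi condition, so she has a positional strategy. There are at most $nN^23^{n^2}$ positions $(q_{i-1},\tau_i)$. She never pays twice from the same position, since the environment could then repeat the moves in between for ever. Cut the actual path into blocks of length $\Lambda$, and join the states she chooses by cheapest runs. ∎

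*Proof of Theorem 4.1.* Add an end marker $\dashv$ to the system. It leads at cost 0 from each final state to a new sink state, which has a $\dashv$-loop of cost 0. Then *clean* the result: delete the states that cannot reach the sink, and apply the subset construction, discarding the empty set.

This gives a full rooted network $\Gamma_0$ of width at most $n$, with at most $2^n$ vertices. Its root and its sink each have one state. We construct networks $\Gamma_0,\dots,\Gamma_d$ of this kind, maintaining three properties:

* every state has a run to the sink;
* the paths from the root to the sink correspond to the feasible scenarios;
* the runs of $\Gamma_i$ on such a path correspond to the plans that are optimal in the first $i$ coordinates.

For $i<d$, give $\Gamma_i$ the costs of coordinate $i+1$.

An optimal prospective agent induces a policy on $\Gamma_i$. On a path that reaches the sink, the policy uses the agent's plan. On any other path it uses the limit of the plans for scenarios sharing longer and longer prefixes with that path.

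This policy has finite regret. Indeed, a cheapest run on a finite path can be continued to the sink in at most $Nn$ steps. Comparing it with the agent's plan for the resulting scenario gives (1) with $r=2NnW$. So if an optimal prospective agent exists, $\Gamma_i$ has defect at most the bound $g$ of Theorem 4.3.

Form $\Gamma_i^g$, with $\varphi=0$ at the root. The sink has one state, so $\varphi=0$ there too. Use the subset construction to test whether every path from the root to the sink has a run of reduced cost 0.

* If not, then by (2) and Lemma 4.4 the defect exceeds $g$. So there is no optimal prospective agent.
* If so, then by (2) the runs of reduced cost 0 to the sink are exactly the cheapest ones. Keep only the transitions of reduced cost 0, and clean the result to obtain $\Gamma_{i+1}$.

Each stage raises the quantity $2NW$ to a power $n^{O(n)}$. So $\Gamma_d$ has at most $(2W)^{n^{O(dn)}}$ vertices.

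Give $\Gamma_d$ zero costs. An optimal prospective agent induces a policy on it, and every policy on it defines an optimal prospective agent. By Lemma 4.13, such an agent exists exactly when the block game can be played for ever, and then window $2\Lambda\le k$ suffices. The profiles can be computed, and the game solved, in time polynomial in $N$, $3^{n^2}$ and $|\Sigma|$.

It remains to remove memory. Take an optimal agent with window $k$. For each pair of a state and a view that it encounters, fix one occurrence. Let the new agent always take the transition taken at that occurrence.

We show by induction that the new agent meets only such pairs, and that its run so far extends to an optimal plan. Suppose it is in state $q$ with remaining scenario $s$. Let $w'$ be the history of the fixed occurrence of this state and view. The scenario $w's$ is feasible, and on it the old agent reaches $q$ and takes the fixed transition. By optimality, this transition begins a cheapest completion from $q$ on $s$. The next state and view are encountered on $w's$ as well. ∎

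The last paragraph also applies when $s$ is the view itself. Thus, whenever the view has a completion from the current state, the memoryless agent executes the first step of a cheapest one. On such windows it behaves like HKA with a fixed rule for choosing among optimal answer sets.

*Proof of Theorem 4.2.* A prospective agent of finite regret induces a policy of finite regret on $\Gamma_0$, as above. Let $g$ be the bound of Theorem 4.3. By (2) and Lemma 4.4, the reduced cost of each of the agent's plans equals its excess over the optimum. Reduced costs are non-negative, so all runs of the induced policy on $\Gamma_0^g$ have bounded cost. By Lemma 4.13(i), the agent can play the block game on $\Gamma_0^g$ with finite payments.

Conversely, suppose she can. By (2), the reduced cost of a plan is always at least its excess over the optimum. Lemma 4.13(ii) therefore gives the stated window and regret. The game is a co-Büchi game, and is solved in time polynomial in its size. ∎

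## 5 Lower Bounds on Prospection

Priority levels allow one part of a system to limit the length of the patterns examined by another. Each level can roughly square that length.

**Theorem 5.1.** For each $d\ge3$ there is a planning system with $O(d^2)$ states, $d$ levels and costs bounded by an absolute constant, which has an optimal prospective agent but no optimal agent with window at most $3^{2^{d-3}}$.

*Proof.* Each letter has a *rank* in $\{0,\dots,d\}$ and a *size* in $\{1,2\}$. A feasible scenario ends with a letter of rank $d$. Its *$i$-blocks* are obtained by cutting it after every letter of rank at least $i$. The size of a block is the sum of the sizes of its letters.

Every 0-block is *valid*. An $(i+1)$-block is valid if its $i$-blocks are valid and their sizes strictly decrease. By induction, the sizes of valid $i$-blocks are exactly $1,\dots,B_i$, where
$$B_0=2,\qquad B_{i+1}=B_i(B_i+1)/2.$$
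Since $B_2=6$, we have $B_i\ge2\cdot3^{2^{i-2}}$ for $i\ge2$.

A *test* of rank $i<d$ consists of two consecutive $i$-blocks within one $(i+1)$-block. If their sizes are $x$ and $x'$, its *value* is $2(x-x')-1$. The value is never zero, and it is negative exactly when the sizes fail to decrease.

A plan selects any set of tests in which tests of different ranks do not overlap. It pays the value of each selected test of rank $i$ in coordinate $i+1$.

This can be done with $O(d^2)$ states. A state records the rank of the previous letter, the common rank of the open tests, and the progress of the at most two open tests. Values are charged letter by letter. A run is blocked if an opened test is not completed in the required form.

The unique optimal selection consists of the negative tests whose blocks are valid. To see this, assume it for the ranks below $i$. Each test of lower rank lies inside one $i$-block. An $i$-block contains a selected test exactly when it is invalid, as is seen by taking an invalid sub-block of least rank. So the tests still available at rank $i$ are those with valid blocks. They do not constrain each other, and exactly the negative ones must be taken.

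Let $B=B_{d-1}$. A valid block in a test has at most $B$ letters. So the next $2B$ letters determine which tests to open, and an optimal prospective agent exists.

Now take two scenarios, each a single $d$-block made of two valid $(d-1)$-blocks. They share the first of these, which has size $B$. The second has size $B$ in one scenario and $B-1$ in the other. An optimal plan opens a test at the first letter in the former and not in the latter. The scenarios agree on at least $B/2\ge3^{2^{d-3}}$ letters. ∎

**Theorem 5.2.** When the number of levels is part of the input, deciding whether a planning system has an optimal prospective agent is 2EXPTIME-complete. Hardness holds with costs bounded by an absolute constant.

*Proof.* Membership is Theorem 4.1. For hardness, take an alternating three-counter machine as in Section 2.2. Choose $d$, polynomial in the input, so that $B_d$ exceeds all its counter values.

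Each instruction changes the control state, may test counters for zero, and adds $-1$, $0$ or $1$ to each counter. We may assume that the initial control state is universal and not accepting. We may also assume that each universal state has exactly two instructions, neither of which tests or changes a counter. Add an *idle* instruction that changes nothing and is allowed everywhere, as in Klein and Zimmermann (2016).

*Scenarios.* A feasible scenario is a sequence of rounds followed by a closing letter. The first round consists of three $d$-blocks of size 1. Each later round is an instruction followed by three $d$-blocks. A block of size $x$ represents the counter value $x-1$. A deterministic part of the system checks this format, the control flow and the zero tests.

*Tests.* Keep the tests of Theorem 5.1 and add tests of rank $d$. Suppose a counter is represented by sizes $x$ and $x'$ in consecutive rounds, and the instruction between them adds $\epsilon$ to it. There are then two tests, with values $1\pm2(x+\epsilon-x')$. Each spans the four $d$-blocks from the first representation to the second. One of them is negative exactly when $x'\ne x+\epsilon$.

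Only a constant number of these tests can be open at once, so the system has polynomial size. As before, the optimal selection consists of the negative tests all of whose spanned blocks are valid. It can be found with a fixed window.

*Guesses.* Add a last level. At the start, and whenever a non-idle instruction enters a universal state, the plan guesses one of the two instructions of that state. The plan is *released* if the next non-idle instruction differs from its guess, or if it selects any test.

On the closing letter, it pays 1 at the last level if the control state is accepting and it has not been released. With hindsight this payment can always be avoided, by guessing wrongly the first time.

Suppose the machine does not accept. Let the agent select tests optimally, and guess according to a strategy of the universal player that avoids acceptance. If it is never released, then no test was selected. So all blocks are valid and all updates are correct, and the scenario is a computation that follows this strategy. It does not end in an accepting state. The agent is therefore optimal, and it is prospective.

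Suppose the machine accepts, and take any prospective agent. Build a scenario with valid blocks and correct updates, following a winning strategy of the existential player. In each universal state, append idle rounds until the agent's guess is determined, and then follow that guess. Close the scenario on acceptance.

All tests in this scenario have positive value. The agent either selects one of them or pays at the last level, so it is not optimal.

Thus an optimal prospective agent exists exactly when the machine does not accept. ∎

## 6 Discussion and Related Work

### 6.1 Brief Review of the Results

The proof of Theorem 4.3 turns a long forecast against the agent. A large difference in cost between two groups of states keeps them apart for many cycles. During that time the system behaves like one of smaller width. So a run that is nearly optimal there contains a loop that can be repeated without further loss. Repeating the loop outlasts any finite forecast and forces the agent to commit to one group.

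Step 3 uses this commitment to bound the cost of the states the agent needs. Step 4 uses it to bound the heights of all optimal runs. Bounding all of them is what allows the next priority level to be treated in the same way.

For HKA, a negative answer in Theorem 4.1 rules out every schedule of window lengths and every way of choosing among answer sets. A positive answer supplies one window and one rule of choice. It does not say that an arbitrary choice among optimal answer sets is safe.

### 6.2 Other Approaches to Lookahead

The literature on forecast horizons is surveyed by Chand et al. (2002). Much of it concerns particular models, or procedures that detect a horizon for a given stream of data (for example, Federgruen and Tzur 1995). Here one decision covers all scenarios of an arbitrary finite-state system. Condition (E1) corresponds to the efficient solutions of Ryan et al. (1992).

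A planning system with one level is a min-plus automaton. Aminof et al. (2010) decide in polynomial time whether its choices can be resolved optimally on line, and Aminof et al. (2011) study a given finite lookahead. Filiot et al. (2017) decide in exponential time whether bounded regret is achievable without lookahead. The truncated cost vectors of Steps 1 and 4 are a familiar device, used also in their work.

For $\omega$-regular winning conditions, Holtmann et al. (2012) prove that constant lookahead is as good as arbitrary finite lookahead, and Klein and Zimmermann (2016) give tight bounds. Optimality of a plan is in general not a regular condition. Theorem 4.3 shows that it is regular whenever an optimal prospective agent exists.

The closest recent result is the decidability of determinisation for min-plus automata (Almagor et al. 2025). An optimal agent with a fixed window yields a deterministic automaton for the optimal cost. For one level and fixed windows, decidability can therefore also be derived from their theorem together with delay games. The complexity bound of Almagor et al. (2026) is not elementary, however, and that route does not by itself address growing forecasts. Our proof does not use their results. It relies on the agent, and gives no algorithm for determinisation in general.

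## 7 Conclusion and Future Work

For finite-state systems with prioritised additive penalties and exact forecasts, either one computable window makes prospection optimal or no finite forecasts do. Telling these cases apart is 2EXPTIME-complete, and the window is doubly exponential in the worst case. The decidability result applies to regular KELPS frameworks with their weak constraints.

Three questions remain open. Our lower bounds use many priority levels, and we do not know whether one level suffices for them. We have not determined the complexity in terms of the size of the KELPS framework itself. Finally, penalties that depend on absolute time, such as the preference for a late bedtime in Broda et al. (2021), fall outside Definition 3.2 and need a different treatment.
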